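\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}
\def\tU{\widetilde U}
\def\tV{\widetilde V}
\def\tA{\tilde A}

\title[Almost Linear Cost Preconditioners for Plates]
{Almost Linear Cost Preconditioners for Kirchhoff Plates with Arbitrary Cellwise Rigidity and Active Set on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each step of an active set algorithm for a plate obstacle problem requires the solution of a linear system in which an unpredictable set of unknowns is frozen. We construct a randomized multilevel preconditioner for these systems. It applies to flat-top partition of unity methods and to $C^1$ elements with vertex degrees of freedom, on shape regular quasi-uniform meshes with $N$ cells. With probability at least $1-1/N$ the condition number is bounded, and the preconditioner is built and applied in $N^{1+o(1)}$ operations in exact arithmetic. Both bounds are independent of the active set, the shape of the plate and the cellwise constant rigidity. The same holds for compressible linear elasticity with linear elements in two and three dimensions if the modulus is quasi-monotone around each vertex, and in particular for well-shaped, stiffly connected trusses.
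\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}
Let a clamped Kirchhoff plate occupy a polygonal domain $\O\subset\R^2$ and have bending rigidity $\alpha(x)>0$. Under a load $f$ and above an obstacle $\psi$, its deflection minimizes
\begin{equation}\label{eq:OP}
 \frac12\int_\O \alpha\,|D^2v|^2\,dx-\int_\O fv\,dx
 \quad\text{over}\quad \{v\in H^2_0(\O):\,v\geq\psi\}.
\end{equation}
The primal-dual active set algorithm \cite{HIK} reduces a discretization of \eqref{eq:OP} to a sequence of linear auxiliary systems. Each of them describes the plate pinned at the currently active nodes.

Brenner, Davis and Sung \cite{BDS18} asked for preconditioners that work equally well for every set of pinned nodes. For $\alpha=1$ and the partition of unity method of \cite{BDS14}, they obtained the condition number bound $C\min((H/h)^4,\delta^{-4})$ for a two-level additive Schwarz method with exact subdomain and coarse solves. Here $h$, $H$ and $\delta$ are the mesh size, the subdomain size and the overlap.

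Much more is known for membranes. Their stiffness matrices are spectrally equivalent to diagonally dominant matrices \cite{BHV}. The auxiliary systems can therefore be solved at nearly linear cost \cite{ST14}, whatever the active set, the scalar coefficient and the domain may be. Our goal is a counterpart of this fact for plates and elastic bodies.

We show that on a shape regular quasi-uniform mesh with $N$ cells there is a randomized preconditioner with bounded condition number that can be built and applied in
\begin{equation}\label{eq:Cost}
 N\exp\big(C\sqrt{\ln N\,\ln\ln N}\,\big)=N^{1+o(1)}
\end{equation}
operations in exact arithmetic (Theorem~\ref{thm:Main} and Corollary~\ref{cor:Main}). For the plate discretizations of Section~\ref{sec:Discretizations}, the constants do not depend on the active set, on $\O$, or on the cellwise constant function $\alpha$. Slopes in arbitrary directions may be frozen as well as deflections. For compressible elasticity with linear elements we need a local quasi-monotonicity condition on the modulus, but no bound on its contrast and no global condition on the domain.

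To our knowledge \eqref{eq:Cost} is new even if there is no obstacle and the material is homogeneous. Nested dissection \cite{LRT} takes $O(N^{3/2})$ operations in two dimensions and $O(N^2)$ in three, and fast matrix multiplication with exponent $\omega$ lowers the exponents to $\omega/2$ and $2\omega/3$. For well-shaped, stiffly connected planar trusses, Daitch and Spielman \cite{DS} obtained $N^{5/4}$ up to logarithms (see also \cite{ShT}). Kyng, Peng, Schwieterman and Zhang \cite{KPSZ} obtained $O(r^{1/3}N^{5/3})$ per digit for well-shaped spatial trusses formed from $r$ convex pieces of bounded aspect ratio. Nearly linear solvers are known for block diagonally dominant matrices \cite{KLPSS}, but the stiffness matrices considered here do not have that property.

The estimates for multigrid methods and for multiscale factorizations such as \cite{SSO} depend on the contrast and on the domain. Spectral coarse spaces \cite{GenEO,KSW} can control the condition number, at the price of coarse problems whose size depends on the coefficients. Work on obstacle problems since \cite{BDS18} includes preconditioners for interior penalty methods \cite{BSW}, nonlinear Schwarz methods with rates depending on $H/h$ and $H/\delta$ \cite{Park}, and preconditioners for proximal Galerkin methods \cite{PB}.

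Our construction rests on a balance between two exponents. We write the energy as that of a network whose vertices carry rigid motions. If the translational stiffness of every edge is divided by $t^2$, then inside a cube of side $th$ the network is equivalent to several copies of one scalar graph Laplacian, coupled only by the supports. Randomized elimination for scalar Laplacians then produces a network of the same type that is about $t$ times smaller. The softening is undone by about $\sqrt{t^2}=t$ Chebyshev steps, so all the levels of the recursion cost about the same.

Section~\ref{sec:Discretizations} describes the discretizations, and Section~\ref{sec:Auxiliary} reduces the auxiliary systems to networks. The domain decomposition and the scalar elimination are set up in Section~\ref{sec:DD}. We analyze a two-level preconditioner in Section~\ref{sec:TwoLevel} and the multilevel preconditioner in Section~\ref{sec:Multilevel}. Section~\ref{sec:Conclusions} discusses the limitations of the result.

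\section{A Class of Discretizations}\label{sec:Discretizations}
We use the same letter for a quadratic form and its symmetric operator. Arithmetic on real numbers, comparisons, integer parts and draws of uniform random numbers each count as one operation.

Let $Z$ be a fixed linear space of scalar or vector valued affine maps on $\R^d$. It represents the motions that cost no energy. For $P\in Z$, $z\in\R^d$ and $\ell>0$ we set
\begin{equation*}
 |P|_{z,\ell}^2=\ell^{-2}|P(z)|^2+|\nabla P|^2,
\end{equation*}
where $|\nabla P|$ is the Frobenius norm. With $\theta=2d+1$ we have
\begin{alignat}{2}
 |P|^2_{z',\ell}&\leq\theta\,|P|^2_{z,\ell}&\qquad&\text{if }|z-z'|_\infty\leq\ell,\label{eq:Move}\\
 |P|^2_{z,t\ell}&\leq|P|^2_{z,\ell}\leq t^2|P|^2_{z,t\ell}&\qquad&\text{if }t\geq1.\label{eq:Soften}
\end{alignat}

A discretization has a finite set $\cX\subset\R^d$ of \emph{sites}, covered by $N\geq3$ nonempty subsets $T$ called \emph{elements}. An element has at most $k$ sites, and $|x-y|_\infty\leq h$ for $x,y\in T$. The unknowns at a site $x$ form a vector $v_x$ in a Euclidean space $U_x$ of dimension at most $k$, and a linear map $\Pi_x:Z\longrightarrow U_x$ gives the unknowns of a motion in $Z$. The energy is
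\begin{equation*}
 a(v)=\sum_Ta_T(v),
\end{equation*}
where the quadratic form $a_T$ involves only the sites of $T$. We assume that numbers $\alpha_T>0$ are given such that, for all $v$, all $P\in Z$, all $T$ and all $x\in T$,
\begin{gather}
 \sum_{y\in T}|\Pi_yP|^2\approx|P|^2_{x,h},\label{eq:A1}\\
 a_T(v)\approx\alpha_T\min_{P\in Z}\sum_{y\in T}|v_y-\Pi_yP|^2,\label{eq:A2}\\
 \min_{P\in Z}\sum_{T'\ni x}\alpha_{T'}\sum_{y\in T'}|v_y-\Pi_yP|^2\leq C\sum_{T'\ni x}a_{T'}(v).\label{eq:A3}
\end{gather}
Here $\approx$ denotes equivalence up to positive constant factors. All three conditions are local. The last one says that the elements meeting at a site do not form a hinge. In the general theory, constants depend only on $d$, $k$, $Z$ and the constants in \eqref{eq:A1}--\eqref{eq:A3}.

\begin{lemma}\label{lem:Joints}
Suppose that \eqref{eq:A1} and \eqref{eq:A2} hold and that
\begin{equation}\label{eq:Joint}
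 |P|_{x,h}\leq C|\Pi_xP|\qquad\forall\,P\in Z,\ x\in\cX.
\end{equation}
Then \eqref{eq:A3} holds with a constant independent of the numbers $\alpha_T$.
\end{lemma}
\begin{proof}
Let $P_x$ minimize $|v_x-\Pi_xP|$, and let $P_T$ attain the minimum in \eqref{eq:A2}. For $T\ni x$ we have
\begin{equation*}
 |P_x-P_T|_{x,h}\leq C|\Pi_x(P_x-P_T)|\leq 2C|v_x-\Pi_xP_T|.
\end{equation*}
By \eqref{eq:A1} and \eqref{eq:A2} this gives $\alpha_T\sum_{y\in T}|v_y-\Pi_yP_x|^2\leq Ca_T(v)$. Now sum over $T\ni x$.
\end{proof}

In the following examples $h$ is a fixed multiple of the mesh size, and we identify a cell with its set of sites. Boundary conditions are imposed in Section~\ref{sec:Auxiliary}.

\subsection{Flat-Top Partition of Unity Methods for Plates}\label{subsec:PUM}
Here $d=2$, $Z$ is the space of affine functions, and $a_T(v)=\alpha_T|v|^2_{H^2(T)}$. The discrete functions are $v=\sum_i\phi_ip_i$ with biquadratic polynomials $p_i$. The $\phi_i$ are nonnegative, sum to one, are supported in patches of diameter at most $Ch$, and satisfy $|\phi_i|_{W^j_\infty}\leq Ch^{-j}$ for $j\leq2$.

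We assume that the cells $T$ partition $\O$, have diameter at most $h$, and are star-shaped with respect to discs of radius $\approx h$. We also assume that if $\phi_i\not\equiv0$ on $T$, then $\phi_i=1$ on a disc of radius $\approx h$ in $T$. These discs are disjoint for different $i$, so a bounded number of indices belong to each cell. For the tensor product construction on a square used in \cite{BDS18}, suitable cells are cut out by the coordinate lines through the centers of the flat-top regions.

Choose a site $x_i$ in the flat-top region of each patch. Let $U_{x_i}$ be the space of biquadratic polynomials with the norm
\begin{equation}\label{eq:JetNorm}
 |p|^2=\sum_\beta h^{2|\beta|-2}|\partial^\beta p(x_i)|^2,
\end{equation}
and let $\Pi_{x_i}$ be the inclusion. Then $|\Pi_xP|=|P|_{x,h}$, which gives \eqref{eq:A1} and \eqref{eq:Joint}. The upper bound in \eqref{eq:A2} follows from $v-P=\sum_i\phi_i(p_i-P)$ and the product rule. For the lower bound, the Bramble--Hilbert lemma provides $P\in Z$ with $\|v-P\|_{L_2(T)}\leq Ch^2|v|_{H^2(T)}$. Since $v=p_i$ on a disc of radius $\approx h$ in $T$, we obtain $|p_i-P|\leq C|v|_{H^2(T)}$.

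By Lemma~\ref{lem:Joints}, our assumptions hold for arbitrary $\alpha_T>0$.

\subsection{$C^1$ Elements for Plates}\label{subsec:Hermite}
Take the same $Z$ and $a_T$, and use the Bogner--Fox--Schmit, Bell or reduced Hsieh--Clough--Tocher element \cite{Ciarlet} on a shape regular quasi-uniform mesh. The sites are the vertices, and $v_x$ lists the nodal derivatives at $x$, scaled as in \eqref{eq:JetNorm}. The list contains the value and the gradient, so \eqref{eq:A1} and \eqref{eq:Joint} hold. Both sides of \eqref{eq:A2} vanish precisely for affine functions, and they are equivalent by scaling and shape regularity. Again the $\alpha_T$ are arbitrary.

\subsection{Linear Elasticity and Trusses}\label{subsec:Elasticity}
Let $d\in\{2,3\}$ and let $Z$ be the space of infinitesimal rigid motions. We use continuous piecewise linear displacements on a shape regular quasi-uniform simplicial mesh. The sites are the vertices, $U_x$ is $\R^d$ with its norm divided by $h$, and $\Pi_xP=P(x)$. We assume that
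\begin{equation}\label{eq:Strain}
 a_T(v)\approx\alpha_T|\epsilon_T|^2,
\end{equation}
where $\epsilon_T$ is the symmetric gradient of $v$ on $T$. This covers isotropic materials with cellwise constant modulus and Poisson ratio in a compact subset of $(-1,\frac12)$.

Condition \eqref{eq:A1} follows from shape regularity. Let $P_T\in Z$ have the same skew gradient as $v|_T$ and the same value at the barycenter. Then $|v_y-\Pi_yP_T|\leq C|\epsilon_T|$ for $y\in T$. Together with $|\epsilon_T|\leq|\nabla(v-P)|$ for $P\in Z$, this proves \eqref{eq:A2}.

For \eqref{eq:A3} we assume \emph{quasi-monotonicity} (cf.\ \cite{DSW}): every vertex $x$ has a simplex $T_x\ni x$ to which each $T\ni x$ is joined by a chain of simplices $T'\ni x$, such that consecutive simplices share a $(d-1)$-dimensional face and $\alpha_T\leq C\alpha_{T'}$ along the chain. A skew matrix that vanishes on a hyperplane is zero, so a rigid motion is determined by its values on a face. Hence
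\begin{equation*}
 |P_{T'}-P_{T''}|_{x,h}\leq C\big(|\epsilon_{T'}|+|\epsilon_{T''}|\big)
\end{equation*}
for consecutive simplices. A bounded number of simplices meet at $x$, and summation along the chains gives \eqref{eq:A3} with $P=P_{T_x}$.

Now let the edges of the mesh be bars of comparable stiffness, and share the energy of each bar equally among the simplices containing it. The elongations of the edges of $T$ determine $\epsilon_T$, so \eqref{eq:Strain} holds with equal numbers $\alpha_T$. Quasi-monotonicity then only asks that the simplices at each vertex be connected through faces. We call such a truss well-shaped and stiffly connected (cf.\ \cite{DS,KPSZ}).

\section{The Auxiliary Systems}\label{sec:Auxiliary}
For each site let $\tU_x$ be an arbitrary subspace of $U_x$ and let $m_x$ be an arbitrary nonnegative quadratic form on $\tU_x$. We wish to precondition
\begin{equation}\label{eq:tA}
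 \tA_h(v)=a(v)+\sum_{x\in\cX}m_x(v_x),\qquad v\in\tV_h=\prod_{x\in\cX}\tU_x.
\end{equation}
Our only assumption on these data is that $\tA_h$ is positive definite.

\begin{remark}\label{rem:PDAS}\rm
In \cite{BDS18} the nodes of a patch lie in its flat-top region, where $v=p_i$. The auxiliary systems of that paper are therefore obtained with $m_x=0$ and with $\tU_{x_i}$ consisting of the polynomials that satisfy the boundary conditions and vanish at the active nodes of the patch. Other subspaces freeze slopes or normal displacements. The forms $m_x$ accommodate the Newton systems of penalty and interior point methods.
\end{remark}

A \emph{network of scale $\ell$} consists of a finite multigraph with vertices in $\R^d$, edge weights $w_e>0$, and a nonnegative quadratic form $M_x$ on $Z$ for each vertex. Every edge $e=xy$ must satisfy $|x-y|_\infty\leq\ell$. The \emph{size} of a graph or network is its number of vertices plus its number of edges. The energy of a family $P=(P_x)$ of members of $Z$ is
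\begin{equation}\label{eq:Network}
 A(P)=\sum_{e=xy}w_e|P_x-P_y|^2_{z_e,\ell}+\sum_xM_x(P_x),
\end{equation}
where $z_e$ is the midpoint of $e$. We call the forms $M_x$ \emph{supports}. The graph need not be planar or have bounded degree.

We associate with \eqref{eq:tA} a network $A_0$ of scale $h$ on $\cX$. For each $T$, every two distinct sites of $T$ are joined by an edge of weight $\alpha_T$. With $\alpha_x=\sum_{T\ni x}\alpha_T$, the supports are
\begin{equation}\label{eq:Mx}
 M_x(P)=\min_{\xi\in\tU_x}\big[\alpha_x|\xi-\Pi_xP|^2+m_x(\xi)\big].
\end{equation}
The size of this network is at most $k^2N$. Let $E_xP$ be the minimizer in \eqref{eq:Mx}, let $D_x(\xi)=\alpha_x|\xi|^2+m_x(\xi)$, and let $E$ and $D$ be the corresponding block diagonal operators.

The following lemma is an instance of the auxiliary space method \cite{Xu}.

\begin{lemma}\label{lem:Auxiliary}
The form $A_0$ is positive definite, and
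\begin{equation}\label{eq:Auxiliary}
 \tA_h^{-1}\approx D^{-1}+EA_0^{-1}E^t.
\end{equation}
\end{lemma}
\begin{proof}
Completing the square in \eqref{eq:Mx}, we find
\begin{align*}
 \Phi(v,P)&:=D(v-EP)+A_0(P)\\
 &\phantom{:}=\sum_{e=xy}w_e|P_x-P_y|^2_{z_e,h}+\sum_x\big[\alpha_x|v_x-\Pi_xP_x|^2+m_x(v_x)\big].
\end{align*}
For any $P$ and any $x\in T$, it follows from \eqref{eq:A2} and \eqref{eq:A1} that
\begin{equation*}
 a_T(v)\leq C\alpha_T\sum_{y\in T}\big(|v_y-\Pi_yP_y|^2+|P_y-P_x|^2_{x,h}\big).
\end{equation*}
In view of \eqref{eq:Move}, we have $\tA_h(v)\leq C\Phi(v,P)$.

Conversely, let $P_x$ attain the minimum in \eqref{eq:A3}. For $x,y\in T$, \eqref{eq:A1} gives
\begin{equation*}
 |P_x-P_y|^2_{x,h}\leq C\sum_{z\in T}\big(|v_z-\Pi_zP_x|^2+|v_z-\Pi_zP_y|^2\big).
\end{equation*}
Since each element has at most $k$ sites, we obtain
\begin{equation*}
 \Phi(v,P)\leq C\sum_x\sum_{T\ni x}\alpha_T\sum_{z\in T}|v_z-\Pi_zP_x|^2+\sum_xm_x(v_x)\leq C\tA_h(v).
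\end{equation*}
Thus $\tA_h(v)\approx\min_P\Phi(v,P)$.

If $A_0(P)=0$, then $\Phi(EP,P)=0$ and hence $EP=0$. It follows that $\Pi_xP_x=0$ for all $x$ and that $P$ is constant on each element, so $P=0$ by \eqref{eq:A1}. Finally, $\min_P\Phi(v,P)$ is the quadratic form of $(D^{-1}+EA_0^{-1}E^t)^{-1}$.
\end{proof}

\begin{remark}\rm
If $m_x=0$, then $E_x$ is interpolation followed by orthogonal projection onto $\tU_x$, much like the truncation in the coarse space of \cite{BDS18}. From now on the active set is visible only through the supports.
\end{remark}

\section{Domain Decomposition}\label{sec:DD}
Consider a network of scale $\ell$ and size $s\geq1$. Let $t\geq2$ be an integer, let $H=t\ell$, and let $\Lambda\geq2+\ln s$. Since $\Lambda\geq2$, constant factors can be absorbed into powers $\Lambda^c$.

The subdomains are the half-open cubes of side $H$ in one of the $t$ lattices
\begin{equation*}
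 H\mathbb{Z}^d+j\ell(1,\ldots,1),\qquad 0\leq j<t.
\end{equation*}
An edge is \emph{cut} if its ends lie in different cubes. In each coordinate direction an edge has extent at most $\ell$, so it is cut in that direction for at most one $j$. By counting we can find, in $O(s+t)$ operations, a value of $j$ for which at most $ds/t$ edges are cut. Let the interface $\Gamma$ be the set of their ends. Then
\begin{equation}\label{eq:Gamma}
 |\Gamma|\leq2ds/t.
\end{equation}

Let $G$ be the graph obtained by deleting the cut edges, and let
\begin{equation*}
 L(f)=\sum_{e=xy\in G}w_e(f_x-f_y)^2
\end{equation*}
be its scalar Laplacian. Each component of $G$ lies in one cube. To eliminate the vertices outside $\Gamma$ we use two published results.

\smallskip\noindent\emph{Sparsification} \cite{ST11,KLP}. Given a graph with $n$ vertices, $m$ edges, arbitrary positive weights and Laplacian $S'$, one can compute in $O((m+n)\ln^c((m+n)/\delta))$ operations, with probability at least $1-\delta$, a reweighted subgraph with $O(n\ln^c(n/\delta))$ edges whose Laplacian $S$ satisfies $\frac12S'\leq S\leq2S'$. Here $0<\delta<\frac12$ and $c$ is an absolute constant.

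\smallskip\noindent\emph{Freedman's inequality for matrices} \cite{Tropp}. Let $X_1,X_2,\ldots$ be a finite martingale difference sequence of symmetric $n\times n$ matrices with $\|X_i\|\leq R$. Then
\begin{equation}\label{eq:Freedman}
 \mathbb{P}\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\geq\tau,\ \Big\|\sum_i\E_{i-1}X_i^2\Big\|\leq\sigma^2\Big\}
 \leq n\exp\Big(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\Big).
\end{equation}
In particular, let $Y_i$ be an adapted sequence with $0\leq Y_i\leq I$ and $\sum_i\E_{i-1}Y_i\leq2\Lambda I$. Since $Y_i^2\leq Y_i$, we can take $X_i=Y_i-\E_{i-1}Y_i$, $R=1$, $\sigma^2=2\Lambda$ and $\tau=12\Lambda$ to obtain
\begin{equation}\label{eq:Chernoff}
 \mathbb{P}\Big\{\Big\|\sum_iY_i\Big\|>14\Lambda\Big\}\leq ne^{-12\Lambda}.
\end{equation}

The algorithm in the next lemma and its martingale analysis are due to Kyng and Sachdeva \cite{KS}; see \cite{DKPRS} for the version with an interface. We include the proof because we need \eqref{eq:Stars}, which is not part of the usual statement.

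\begin{lemma}\label{lem:Scalar}
With probability at least $1-e^{-10\Lambda}$, one can compute in $O(s\Lambda^c)$ operations
\begin{itemize}
\item an ordering $x_1,\ldots,x_q$ of the vertices outside $\Gamma$,
\item numbers $w_{iy}\geq0$ for $y\in\cX_i:=\Gamma\cup\{x_{i+1},\ldots,x_q\}$, of which $O(s\Lambda^3)$ are nonzero,
\item a weighted graph on $\Gamma$ with Laplacian $S$ and at most $\Lambda^c|\Gamma|$ edges,
\end{itemize}
with the following properties. The edges of $S$, and the pairs $x_iy$ with $w_{iy}>0$, join vertices in the same component of $G$. If $W_i=\sum_yw_{iy}$ and $\bar f_i=W_i^{-1}\sum_yw_{iy}f_y$ $($with $\bar f_i=0$ if $W_i=0)$, then for all $f$
\begin{gather}
 \tfrac14L(f)\leq\sum_iW_i(f_{x_i}-\bar f_i)^2+S(f)\leq3L(f),\label{eq:Cholesky}\\
 \sum_i\sum_yw_{iy}(f_{x_i}-f_y)^2\leq21\Lambda\,L(f).\label{eq:Stars}
\end{gather}
\end{lemma}
\begin{proof}
We may assume that $G$ has an edge. Let $\rho=\lceil2200\Lambda^2\rceil$, and split each edge into $\rho$ parallel edges of equal weight.

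At step $i$, choose $x_i$ uniformly among the $q-i+1$ remaining vertices outside $\Gamma$. Let its current edges have weights $\mu_1,\ldots,\mu_{n_i}$ and other ends $y_1,\ldots,y_{n_i}$, and put $w_{iy}=\sum_{y_a=y}\mu_a$. Independently for each index $a$, choose an index $b$ with probability $\mu_b/W_i$ and add the edge $y_ay_b$ with weight $\mu_a\mu_b/(\mu_a+\mu_b)$, discarding loops. Then delete $x_i$ and its edges.

The number of edges never exceeds $\rho s$, so $\E_{i-1}n_i\leq2\rho s/(q-i+1)$. Since $\sum_{j\leq q}1/j\leq\Lambda$, we can apply \eqref{eq:Chernoff} to the scalars $n_i/(\rho s)$. It gives $\sum_in_i\leq14\Lambda\rho s$, except with probability $e^{-12\Lambda}$. This bounds the number of nonzero $w_{iy}$ and, with binary search for the samples, the work.

Let $S_i$ be the Laplacian after step $i$, with $S_0=L$. Let $\Sigma_i$ be the Laplacian of the edges deleted in step $i$, and let $Y_{ia}$ be that of the edge added for the index $a$. Given the past and $x_i$, and if $n_i>0$, symmetrization in $a$ and $b$ yields
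\begin{equation}\label{eq:Unbiased}
 \sum_a\E Y_{ia}(f)=\frac1{2W_i}\sum_{a,b}\mu_a\mu_b(f_{y_a}-f_{y_b})^2=\Sigma_i(f)-W_i(f_{x_i}-\bar f_i)^2.
\end{equation}
Consequently the forms $L_i(f)=S_i(f)+\sum_{j\leq i}W_j(f_{x_j}-\bar f_j)^2$ satisfy
\begin{equation}\label{eq:Martingale}
 L_i-L_{i-1}=\sum_a(Y_{ia}-\E Y_{ia}),\qquad L_0=L.
\end{equation}

No edge ever joins two components of $G$. We may therefore regard all these forms as symmetric operators on the space of functions modulo $\ker L$, with the inner product given by $L$. Then $L=I$, and the norm of an edge is its weight times the effective resistance in $G$ between its ends. Initially every edge has norm at most $1/\rho$. Effective resistance is a metric on each component, so by induction a new edge has norm at most
\begin{equation*}
 \frac{\mu_a\mu_b}{\mu_a+\mu_b}\Big(\frac1{\rho\mu_a}+\frac1{\rho\mu_b}\Big)=\frac1\rho.
\end{equation*}

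Let $i_*$ be the first index with $\|L_i-I\|>\frac12$, or $\infty$ if there is none. The event $\{i\leq i_*\}$ is determined before step $i$. On this event
\begin{equation*}
 \Sigma_i\leq S_{i-1}\leq\tfrac32I,\qquad\E_{i-1}\Sigma_i\leq\frac{2S_{i-1}}{q-i+1}.
\end{equation*}
Applying \eqref{eq:Chernoff} to $\frac23\Sigma_i\mathbf{1}_{\{i\leq i_*\}}$, we obtain
\begin{equation}\label{eq:Stopped}
 \sum_{i\leq\min(i_*,q)}\Sigma_i\leq21\Lambda I,
\end{equation}
except with probability $se^{-12\Lambda}$.

Now reveal the pivots and the samples one at a time, and stop the martingale \eqref{eq:Martingale} at the end of step $i_*$. Its increments have norm at most $1/\rho$, and $\E(Y_{ia}-\E Y_{ia})^2\leq\rho^{-1}\E Y_{ia}$. By \eqref{eq:Unbiased}, its predictable variation is at most $21\Lambda/\rho$ whenever \eqref{eq:Stopped} holds. By \eqref{eq:Freedman}, used with both signs, the probability that \eqref{eq:Stopped} holds and $i_*<\infty$ is at most
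\begin{equation*}
 2s\exp\Big(-\frac{\rho/8}{21\Lambda+1/6}\Big)\leq2se^{-12\Lambda}.
\end{equation*}

Outside the exceptional events we have \eqref{eq:Stars} and $\frac12L\leq L_q\leq\frac32L$. Sparsifying $S_q$ with $\delta=e^{-12\Lambda}$ produces $S$ and gives \eqref{eq:Cholesky}. The total probability of failure is at most $5se^{-12\Lambda}\leq e^{-10\Lambda}$.
\end{proof}

\section{A Two-Level Preconditioner}\label{sec:TwoLevel}
Let $A$ be the energy of the network of Section~\ref{sec:DD}. On a cube $Q$ with center $z_Q$ we use the single norm $|\cdot|_Q=|\cdot|_{z_Q,H}$. We write $|\cdot|_i$ for the norm of the cube containing $x_i$.

Exact elimination of a supported vertex would create matrix valued edges and take us out of the class of networks. We avoid this by using the scalar weights of Lemma~\ref{lem:Scalar} and handing each support over to the neighbors.

For $i=1,\ldots,q$, let $\Psi_i$ be the current support at $x_i$, and define
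\begin{equation*}
 \Delta_i(P)=W_i|P|_i^2+\Psi_i(P),\qquad
 \hat\Psi_i(P)=\min_{P'\in Z}\big[W_i|P'-P|_i^2+\Psi_i(P')\big].
\end{equation*}
If $W_i>0$, denote the minimizer by $\Theta_iP$ and add $(w_{iy}/W_i)\hat\Psi_i$ to the support at each $y\in\cX_i$. If $W_i=0$, then $\hat\Psi_i=0$; we put $\Theta_i=0$ and add nothing. The choice $P'=0$ shows that
\begin{equation}\label{eq:Saturation}
 0\leq\hat\Psi_i(P)\leq W_i|P|_i^2,
\end{equation}
however stiff or anisotropic $\Psi_i$ is.

The \emph{coarse network} has the vertex set $\Gamma$. Its edges are the cut edges and the edges of $S$, and its supports are those left on $\Gamma$ after step $q$. It is a network of scale $H$, because each edge of $S$ lies in one cube. We denote its energy by $A_c$. With $\bar P_i$ defined like $\bar f_i$, we set
\begin{equation}\label{eq:F}
 \eta_i=P_{x_i}-\Theta_i\bar P_i,\qquad F(P)=\sum_{i=1}^q\Delta_i(\eta_i)+A_c(P|_\Gamma).
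\end{equation}
The map $R:P\mapsto(\eta_1,\ldots,\eta_q,P|_\Gamma)$ is block triangular with identity blocks on the diagonal, and
\begin{equation}\label{eq:Factorization}
 F=R^t\,\mathrm{diag}(\Delta_1,\ldots,\Delta_q,A_c)\,R.
\end{equation}

\begin{theorem}\label{thm:TwoLevel}
Let $A$ be positive definite. With probability at least $1-e^{-10\Lambda}$, the construction takes $O(s\Lambda^c+t)$ operations, the coarse network has size at most $\Lambda^cs/t$, the maps $R^{-1}$ and $R^{-t}$ can be applied in $O(s\Lambda^3)$ operations, and
\begin{equation}\label{eq:TwoLevel}
 \frac1{23\theta^2\Lambda}\,F\leq A\leq4\theta^2t^2F.
\end{equation}
In particular $A_c$ and the $\Delta_i$ are positive definite. The constants depend only on $d$ and $Z$.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:Scalar}. The claims about size and cost follow from that lemma and \eqref{eq:Gamma}, since all the blocks have bounded dimension.

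For a family $P$, define $L(P)$ and $S(P)$ by replacing each square $(f_x-f_y)^2$ with $|P_x-P_y|_Q^2$, where $Q$ contains $x$ and $y$. Choose an orthonormal basis of $(Z,|\cdot|_Q)$ for each cube, apply \eqref{eq:Cholesky} and \eqref{eq:Stars} to each coordinate of $P$, and add. We obtain
\begin{gather}
 \tfrac14L(P)\leq\sum_iW_i|P_{x_i}-\bar P_i|_i^2+S(P)\leq3L(P),\label{eq:TL1}\\
 \sum_i\sum_yw_{iy}|P_{x_i}-P_y|_i^2\leq21\Lambda\,L(P).\label{eq:TL2}
\end{gather}

Let $X(P)$ be the energy of the cut edges at scale $H$. Let $\cM_i(P)$ be the total energy of the supports on $\cX_i$ after step $i$, and let $\cM_0(P)=\sum_xM_x(P_x)$. By \eqref{eq:Move} and \eqref{eq:Soften}, the form $A'=L+X+\cM_0$ satisfies
\begin{equation}\label{eq:TL3}
 \theta^{-1}A'\leq A\leq\theta t^2A'.
\end{equation}
Similarly, \eqref{eq:Move} shows that $F'=\sum_i\Delta_i(\eta_i)+S+X+\cM_q$ satisfies
\begin{equation}\label{eq:TL4}
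 \theta^{-1}F'\leq F\leq\theta F'.
\end{equation}

It remains to compare $F'$ with $A'$. Completing the square gives
\begin{equation}\label{eq:TL5}
 W_i|P_{x_i}-\bar P_i|_i^2+\Psi_i(P_{x_i})=\Delta_i(\eta_i)+\hat\Psi_i(\bar P_i).
\end{equation}
If $W_i>0$, the supports added in step $i$ have the energy
\begin{equation}\label{eq:TL6}
 \sum_y\frac{w_{iy}}{W_i}\hat\Psi_i(P_y)=\hat\Psi_i(\bar P_i)+V_i,\qquad
 V_i=\sum_y\frac{w_{iy}}{W_i}\hat\Psi_i(P_y-\bar P_i).
\end{equation}
If $W_i=0$ we put $V_i=0$. By \eqref{eq:Saturation} and the minimizing property of the weighted mean,
\begin{equation}\label{eq:TL7}
 0\leq V_i\leq\sum_yw_{iy}|P_y-\bar P_i|_i^2\leq\sum_yw_{iy}|P_y-P_{x_i}|_i^2.
\end{equation}

From \eqref{eq:TL5} and \eqref{eq:TL6} we have
\begin{align*}
 \cM_i-\cM_{i-1}&=\hat\Psi_i(\bar P_i)+V_i-\Psi_i(P_{x_i})\\
 &=W_i|P_{x_i}-\bar P_i|_i^2-\Delta_i(\eta_i)+V_i.
\end{align*}
Summation over $i$ yields the identity
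\begin{equation*}
 F'=\sum_iW_i|P_{x_i}-\bar P_i|_i^2+S+X+\cM_0+\sum_iV_i.
\end{equation*}
It now follows from \eqref{eq:TL1}, \eqref{eq:TL2} and \eqref{eq:TL7} that
\begin{equation*}
 \tfrac14A'\leq F'\leq(3+21\Lambda)A'\leq23\Lambda A'.
\end{equation*}
Together with \eqref{eq:TL3} and \eqref{eq:TL4}, this proves \eqref{eq:TwoLevel}.
\end{proof}

\begin{remark}\rm
If $I_1,\ldots,I_q,I_0$ are the block columns of $R^{-1}$, then
\begin{equation*}
 F^{-1}=I_0A_c^{-1}I_0^t+\sum_{i=1}^qI_i\Delta_i^{-1}I_i^t
\end{equation*}
has additive Schwarz form. Inserted into \eqref{eq:Auxiliary}, it gives a condition number $O((H/h)^2\ln N)$ for all active sets. The coarse space is larger than the one in \cite{BDS18}, since it keeps the whole interface. In return the coarse problem is again a sparse network, to which Theorem~\ref{thm:TwoLevel} applies with the same constants.
\end{remark}

\begin{remark}\rm
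For plates, \eqref{eq:Network} is a discrete Reissner--Mindlin energy with thickness $\ell$, and coarsening multiplies the thickness by $t$. Tying the shear stiffness to the mesh size is a classical device in the discretization of plates \cite{Pitkaranta}.
\end{remark}

\section{A Multilevel Preconditioner}\label{sec:Multilevel}
We apply Theorem~\ref{thm:TwoLevel} recursively and stabilize each level by Chebyshev iteration, as in \cite{AV,ST14}.

\begin{theorem}\label{thm:Network}
Let $A_0$ be the positive definite energy of a network of size at most $s$, and let $\Lambda=2+\ln s$. With probability at least $1-1/s$, one can construct a symmetric operator $B_0$ such that
\begin{equation*}
 \tfrac12A_0^{-1}\leq B_0\leq\tfrac32A_0^{-1}.
\end{equation*}
The construction and each application of $B_0$ take at most $s\exp(C\sqrt{\Lambda\ln\Lambda})$ operations, where $C$ depends only on $d$ and $Z$.
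\end{theorem}
\begin{proof}
Fix the exponent $c$ in Theorem~\ref{thm:TwoLevel}, and set
\begin{equation*}
 t=\big\lceil\Lambda^c\exp(\sqrt{\Lambda\ln\Lambda}\,)\big\rceil.
\end{equation*}
Using these values of $t$ and $\Lambda$ on every level, let $A_{j+1}$ be the coarse network of $A_j$. As long as the constructions succeed, the size $s_j$ of $A_j$ satisfies
\begin{equation}\label{eq:ML1}
 s_j\leq(\Lambda^c/t)^js\leq s\exp(-j\sqrt{\Lambda\ln\Lambda}\,).
\end{equation}
Since $s<e^\Lambda$, we reach the empty network at a level $J\leq\lceil\sqrt{\Lambda/\ln\Lambda}\,\rceil$. The probability of a failure is at most $Je^{-10\Lambda}\leq1/s$, and the constructions take $O(J(s\Lambda^c+t))$ operations.

We define $B_j$ by downward induction so that
\begin{equation}\label{eq:ML2}
 \tfrac12A_j^{-1}\leq B_j\leq\tfrac32A_j^{-1}.
\end{equation}
There is nothing to do for $j=J$. Given $B_{j+1}$, take the factorization \eqref{eq:Factorization} on level $j$ and put
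\begin{equation*}
 G_j=R^{-1}\,\mathrm{diag}(\Delta_1^{-1},\ldots,\Delta_q^{-1},B_{j+1})\,R^{-t}.
\end{equation*}
Then $\frac12F^{-1}\leq G_j\leq\frac32F^{-1}$. By \eqref{eq:TwoLevel}, the spectrum of $G_jA_j$ lies in
\begin{equation*}
 [\lambda_-,\lambda_+]=\big[(46\theta^2\Lambda)^{-1},\,6\theta^2t^2\big].
\end{equation*}

Let $\nu=\lceil\sqrt{\lambda_+/\lambda_-}\,\rceil\leq C\Lambda^{1/2}t$. Let $r_\nu$ be the Chebyshev polynomial of degree $\nu$ for this interval, normalized by $r_\nu(0)=1$. On the interval we have
\begin{equation*}
 |r_\nu|\leq2\exp\big(-2\nu\sqrt{\lambda_-/\lambda_+}\,\big)\leq2e^{-2}<\tfrac12.
\end{equation*}
Hence the symmetric operator
\begin{equation*}
 B_j=\big(I-r_\nu(G_jA_j)\big)A_j^{-1}
\end{equation*}
satisfies \eqref{eq:ML2}. It is a polynomial of degree $\nu-1$ in $G_jA_j$ multiplied by $G_j$. The Chebyshev recurrence applies it with $\nu$ applications of $G_j$ and at most $\nu$ of $A_j$.

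The cost $\mathcal{C}_j$ of applying $B_j$ thus satisfies $\mathcal{C}_j\leq\nu(C\Lambda^3s_j+\mathcal{C}_{j+1})$, with $\mathcal{C}_J=0$. Using \eqref{eq:ML1}, we find
\begin{equation}\label{eq:ML3}
 \mathcal{C}_0\leq C\Lambda^3\nu s\sum_{j<J}\Big(\frac{\nu\Lambda^c}{t}\Big)^j
 \leq C\Lambda^4\,t\,s\,J\,\big(C\Lambda^{c+1/2}\big)^J.
\end{equation}
The factor $t$ has cancelled inside the sum. Both $\ln t$ and $J\ln\Lambda$ are $O(\sqrt{\Lambda\ln\Lambda})$, which completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:Main}
Let a discretization with $N$ elements, as in Section~\ref{sec:Discretizations}, satisfy \eqref{eq:A1}--\eqref{eq:A3}, and let the form $\tA_h$ in \eqref{eq:tA} be positive definite. With probability at least $1-1/N$, one can construct a symmetric positive definite operator $B_h$ such that
\begin{equation}\label{eq:Main}
 \kappa(B_h\tA_h)=\frac{\lambda_{\max}(B_h\tA_h)}{\lambda_{\min}(B_h\tA_h)}\leq C.
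\end{equation}
The construction and each application of $B_h$ take at most $N\exp(C\sqrt{\ln N\ln\ln N})$ operations. The constants depend only on $d$, $k$, $Z$ and the constants in \eqref{eq:A1}--\eqref{eq:A3}. In particular they are independent of $h$, of the subspaces $\tU_x$ and of the forms $m_x$.
\end{theorem}
\begin{proof}
The operators $D$ and $E$ and the network $A_0$ of Section~\ref{sec:Auxiliary} are computed in $O(N)$ operations. Apply Theorem~\ref{thm:Network} with $s=k^2N$, and put
\begin{equation*}
 B_h=D^{-1}+EB_0E^t.
\end{equation*}
Lemma~\ref{lem:Auxiliary} gives $B_h\approx\tA_h^{-1}$.
\end{proof}

\begin{corollary}\label{cor:Main}
Let $0<\varepsilon\leq\frac12$. In each of the following cases, a positive definite system \eqref{eq:tA} can be solved to relative accuracy $\varepsilon$ in the energy norm in $N^{1+o(1)}\ln(1/\varepsilon)$ operations, with probability at least $1-1/N$:
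\begin{enumerate}
\item plates discretized as in Section~\ref{subsec:PUM} or \ref{subsec:Hermite}, with arbitrary cellwise rigidities;
\item elastic bodies in two or three dimensions discretized as in Section~\ref{subsec:Elasticity}, under \eqref{eq:Strain} and quasi-monotonicity, including well-shaped, stiffly connected trusses.
\end{enumerate}
The bound depends only on the local constants of those sections. It is independent of the active set, the domain and the ratio $\max\alpha_T/\min\alpha_T$.
\end{corollary}
\begin{proof}
Conditions \eqref{eq:A1}--\eqref{eq:A3} were verified in Section~\ref{sec:Discretizations}. By \eqref{eq:Main}, the preconditioned conjugate gradient method needs $O(\ln(1/\varepsilon))$ steps, and $\tA_h$ is applied in $O(N)$ operations.
\end{proof}

\begin{remark}\rm
For the elements of Section~\ref{subsec:Hermite}, scaling gives
\begin{equation*}
 |v|^2_{H^1(T)}\approx h^2\Big(|v|^2_{H^2(T)}+\sum_{x\in T}|\nabla v(x)|^2\Big),\qquad
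 \|v\|^2_{L_2(T)}\approx h^4\sum_{x\in T}|v_x|^2.
\end{equation*}
Up to spectral equivalence, terms $\beta_T|v|^2_{H^1(T)}+\gamma_T\|v\|^2_{L_2(T)}$ can therefore be absorbed into $\alpha_T$ and $m_x$. Corollary~\ref{cor:Main} thus also covers plates under isotropic tension on an elastic foundation, uniformly in $\beta_T,\gamma_T\geq0$.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
For the plate discretizations considered here, neither the active set, the rigidity nor the geometry prevents the auxiliary systems from being solved at almost linear cost. The proof needs no global Poincar\'e or Korn inequality. It does use the fact that the motions of zero energy are affine. For polynomials of higher degree, the factor $t^2$ in \eqref{eq:Soften} becomes a higher power and the cancellation in \eqref{eq:ML3} is lost.

Some local hypotheses are to be expected, because general planar truss systems are as hard as general sparse linear systems \cite{KZ}. We have not treated strongly graded meshes, nearly incompressible materials or strongly anisotropic rigidities. The result concerns each auxiliary system and gives no bound on the number of active set iterations.

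The estimates are asymptotic and their constants are large. We have neither analyzed rounding errors nor carried out numerical experiments. We do not know whether the factor $N^{o(1)}$ in \eqref{eq:Cost} can be replaced by a power of $\ln N$ under the same hypotheses.

\end{document}
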